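# The Price of Trading Depth for Width in Quantum Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

The univariate $n$-qubit re-uploading classifier with $r$ uploads per qubit has the same VC dimension, $2nr+1$, as one qubit with $nr$ uploads. A device, however, must resolve its output from finitely many shots. We ask by what factor $K$ the output has to shrink when the wide circuit imitates the deep one, since the number of shots then grows like $K^2$. For exact imitation, we prove that the optimal worst-case factor is $(2r)^{\Theta(n)}$, which is unbounded already for two qubits. For imitation up to a fixed small error, the dependence on depth disappears: the optimal factor is $4^{n+o(n)}$, uniformly in $r$. If the parameters may be redrawn between shots, it is $\Theta(2^n)$. The first two results describe how well a polynomial can be split into factors of equal degree and small norm. As a consequence, we determine the worst-case factorization constant of parallel quantum signal processing, up to a constant in the exponent.

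## 1 Introduction

A re-uploading circuit can spend its encoding gates in sequence on one qubit or side by side on many (Pérez-Salinas et al., 2020). Standard measures of expressivity do not separate these designs. Both have the same frequency spectrum (Schuld et al., 2021). Anonymous (2026) showed that, for the univariate classifier with a final CNOT ring, both also have exactly the same VC dimension. Neither measure sees the size of the output, which determines how often the circuit must be run. This raises a question: how much amplitude is lost when depth is traded for width?

Anonymous (2026) also proved that the outputs of the wide circuit are exactly the products of $n$ bounded trigonometric polynomials of degree $r$. Every output of the deep circuit factors in this way after rescaling, usually in exponentially many ways. The question is therefore how good the *best* factorization is.

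The classical Gelfond–Mahler inequality concerns the *worst* factorization and allows a loss of $e^{O(nr)}$ (Pritsker, 2001). In function theory, Yulmukhametov (1995) split entire functions with zeros in a strip into two factors of comparable growth, and Volberg (2004) studied norm-controlled representations by sums of products. Poppel et al. (2026) compared serial and parallel circuits in terms of trainability.

The closest work is parallel quantum signal processing (Martyn et al., 2024). There a polynomial of degree $d$ is distributed over $n$ threads, at a cost governed by the product of the norms of its factors. That work notes that a poor factorization can cost exponentially in $d$, and that polynomials with well-spread roots have better ones. It recommends seeking factorizations of cost $\mathrm{poly}(d)2^{O(n)}$. We know of no earlier determination of the optimal cost for general polynomials.

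**Contributions.**

- We show that exact imitation costs $(2r)^{\Theta(n)}$. The upper bound replaces $e^{O(nr)}$ for every polynomial. The lower bound shows that a factorization of cost $\mathrm{poly}(d)2^{O(n)}$ need not exist.
- We show that every target can be perturbed slightly so that the cost is $4^{n+o(n)}$ at every depth, and that the base $4$ is optimal.
- We show that randomizing the parameters lowers the cost to $\Theta(2^n)$, and we derive consequences for classification margins.

## 2 Background

### 2.1 Univariate n-Qubit Re-Uploading Classifier

Let $T_m$ be the space of real trigonometric polynomials of degree at most $m$. We write $\|\cdot\|$ for the supremum norm and $T_m^{(1)}$ for the unit ball of $T_m$.

On each of $n$ qubits, the classifier alternates $r$ Pauli encodings of $x$ with general trainable rotations. It then applies a ring of CNOT gates and measures $Z$ on the last qubit. By Lemmas A.20 and A.22 of Anonymous (2026), which build on Yu et al. (2022), its set of outputs is

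$$\mathcal F_{n,r}=\Big\{\prod_{j=1}^n g_j \;\Big|\; g_1,\dots,g_n\in T_r^{(1)}\Big\}.\tag{1}$$

This is the only fact about the circuit that we use. We write $N=nr$. The deep single-qubit circuit has output class $\mathcal F_{1,N}=T_N^{(1)}$, which contains $\mathcal F_{n,r}$.

### 2.2 Attenuation

For $\varepsilon\ge0$, define the *attenuation*

$$\kappa_\varepsilon(n,r)=\inf\big\{K>0 \;\big|\; \forall f\in T_N^{(1)}\ \exists F\in\mathcal F_{n,r}:\ \|f-KF\|\le\varepsilon\big\}.$$

A shot returns $\pm1$ with mean $F(x)$. The rescaled outcome has variance $K^2-(KF(x))^2=K^2-O(1)$, so the shot overhead is of order $K^2$.

If the parameters are drawn at random before each shot, the available outputs form the convex hull of $\mathcal F_{n,r}$. We let $\kappa_{\rm mix}(n,r)$ be the least $K$ with $T_N^{(1)}\subseteq K\operatorname{conv}\mathcal F_{n,r}$.

Logarithms are natural. The letter $C$ and all constants in $O(\cdot)$ are absolute.

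## 3 Attenuation Analysis

Section 3.1 collects the bounds and Section 3.2 describes the methods. Sections 3.3 to 3.5 treat exact, approximate and randomized imitation. Complete proofs are in Appendix A.

### 3.1 Summary of Attenuation Bounds

Table 1: Cost of imitating one qubit with $nr$ uploads by $n\ge2$ qubits with $r$ uploads each. Results of this work are in **bold**.

| Task | Lower bound | Upper bound | Ref. |
|---|---|---|---|
| Exact, using any factorization | – | $e^{O(nr)}$ | Pritsker (2001) |
| **Exact** | $(2r)^{\lfloor n^2/4\rfloor/n}$ | $(2r)^{11n}$ | Theorem 3.1 |
| **Fixed error $0<\varepsilon\le 1/16$** | $4^{n-2}$ | $4^{n+o(n)}$ | Theorem 3.2 |
| **Exact, random parameters** | $2^{n-1}$ | $3\cdot2^n$ | Theorem 3.3 |

At fixed accuracy, each additional qubit asymptotically multiplies the shot overhead by $16$, or by $4$ with random parameters. Only exact imitation by a single circuit becomes arbitrarily expensive as the depth grows.

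### 3.2 Proof Strategies

A factorization is a partition of the zeros, and it is good when all classes have nearly the same logarithmic potential. For exact imitation we choose an extremal partition, in the spirit of Fekete points.

For approximate imitation we first perturb the target so that most zeros lie near the real axis. We then combine the rounding method of Beck & Fiala (1981) with a feedback rule modelled on second-order sigma-delta quantization (Daubechies & DeVore, 2003). The randomized bound uses a standard decomposition into frequency bands.

### 3.3 Exact Imitation

**Theorem 3.1** (Exact attenuation). *For all $n\ge2$ and $r\ge1$,*

$$\boxed{(2r)^{\lfloor n^2/4\rfloor/n}\le\kappa_0(n,r)\le(2r)^{11n}.}$$

*In particular, $\log\kappa_0(n,r)=\Theta(n\log 2r)$.*

*Proof sketch.* **Lower bound.** Proposition A.5 gives a target with two peaks of equal height. Only $\lfloor n/2\rfloor$ of its conjugate pairs of zeros lie near the first peak, so at least half of the factors receive none. The remaining zeros cannot compensate, because they all affect the ratio of the two peaks in the same way.

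**Upper bound.** We maximize the product of the distances within the classes. Optimality under exchanges of two zeros bounds the residues of the quotient of any two factors (Lemma A.3). □

### 3.4 Approximate Imitation

**Theorem 3.2** (Approximate attenuation). *Let $n\ge2$, $r\ge1$, $0<\varepsilon\le1/16$ and $L=\log(1/\varepsilon)$. Then*

$$\boxed{4^{n-2}\le\kappa_\varepsilon(n,r)\le4^n\exp\big(Cn^{4/5}L^{1/5}\big).}$$

*Moreover, $\kappa_\varepsilon(n,r)\le\exp\big(Cn\log^2(2+L/n)\big)$.*

Thus $\kappa_\varepsilon(n,r)=4^{n+o(n)}$ uniformly in $r$ whenever $L=o(n)$. For fixed $n$, the attenuation grows more slowly than any power of $1/\varepsilon$.

*Proof sketch.* **Lower bound.** The factors of a positive function have constant sign, so their top Fourier coefficients are at most $1/4$ in modulus.

**Upper bound.** Lemma A.7 creates a dense layer of zeros near the real axis. Most factors receive nearly equispaced pairs from this layer and cost $4+o(1)$ each. Proposition A.10 distributes all other zeros among the few remaining factors at constant cost each. □

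### 3.5 Randomized Imitation

**Theorem 3.3** (Randomized attenuation). *For all $n\ge2$ and $r\ge1$,*

$$\boxed{2^{n-1}\le\kappa_{\rm mix}(n,r)\le3\cdot2^n.}$$

*Proof sketch.* The lower bound compares top coefficients. For the upper bound, we cut the target into frequency bands of width $2r$. In each band, one qubit computes the envelope and the others compute the carrier. □

## 4 Consequences for Margins and Signal Processing

A function $F$ classifies a labelled sample with margin $\gamma$ if $y_iF(x_i)\ge\gamma$ for all $i$.

**Corollary 4.1** (Margins). *Let $n\ge2$.*

1. *If $\mathcal F_{1,N}$ classifies a sample with margin $\gamma\in(0,1/8]$, then $\mathcal F_{n,r}$ classifies it with margin at least $\gamma\,4^{-n}\exp\big(-Cn^{4/5}\log^{1/5}(2/\gamma)\big)$.*
2. *On any $2N$ points, the alternating labelling has margin at most $2^{1-n}$ in $\mathcal F_{n,r}$.*

By the second statement, the wide circuit reaches its VC dimension $2N+1$ only at exponentially small margin. In contrast, the deep circuit realizes the alternating labelling of $2N$ equispaced points with margin one.

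Martyn et al. (2024, Theorem 3.2) write a polynomial $R$ of degree $d=2nr$, nonnegative on $\mathbb R$, as $\prod_{j=1}^n|\mathcal R_j|^2$ with complex polynomials $\mathcal R_j$ of degree at most $r$. Their bound on the number of measurements is proportional to the fourth power of the *factorization constant* $\prod_j\|\mathcal R_j\|_{[-1,1]}$.

**Corollary 4.2** (Optimal factorization constant). *Let $n\ge2$ and $d=2nr$. Every such $R$ with $\|R\|_{[-1,1]}=1$ has a factorization with constant at most $(d/n)^{6n}$. For some such $R$, every factorization has constant at least $(d/n)^{\lfloor n^2/4\rfloor/n}$.*

Both corollaries are proved in Appendix A.5.

## 5 Conclusion

Width and depth are interchangeable for the VC dimension of the univariate re-uploading classifier, but not for the size of its output. The price of the exchange is $(2r)^{\Theta(n)}$ for exact imitation, $4^{n+o(n)}$ at fixed accuracy, and $\Theta(2^n)$ with random parameters.

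## 6 Limitations and Future Directions

Theorem 3.1 determines the exponent only up to a constant factor. The base in Theorem 3.2 is proved sharp only for $L=o(n)$, and the transition to the exact regime remains open. Our lower bounds rely on the product form (1) and do not cover circuits that entangle before or between encodings. Finally, the upper bounds assert that good parameters exist, not that training finds them.

## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## References

Anonymous. A VC-dimension view of capacity and generalization in quantum machine learning with classical data. Under review, 2026.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158:679–710, 2003.

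B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 12:365–399, 2003.

J. M. Martyn, Z. M. Rossi, K. Z. Cheng, Y. Liu, and I. L. Chuang. Parallel quantum signal processing via polynomial factorization. arXiv:2409.19043, 2024.

A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre. Data re-uploading for a universal quantum classifier. *Quantum*, 4:226, 2020.

M. Poppel, D. Bucher, M. Zorn, M. Baumann, S. Wölckert, C. Linnhoff-Popien, P. Altmann, and J. Stein. Architecture shape governs QNN trainability: Jacobian null space growth and parameter efficiency. arXiv:2605.05942, 2026.

I. E. Pritsker. Norms of products and factors polynomials. arXiv:math/0101164, 2001.

M. Schuld, R. Sweke, and J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Physical Review A*, 103:032430, 2021.

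A. Volberg. Factorization of polynomials with estimates of norms. In *Current Trends in Operator Theory and its Applications*. Birkhäuser, 2004.

Z. Yu, H. Yao, M. Li, and X. Wang. Power and limitations of single-qubit native quantum neural networks. In *Advances in Neural Information Processing Systems*, 35, 2022.

R. S. Yulmukhametov. Splitting entire functions with zeros in a strip. *Sbornik: Mathematics*, 186(7):1071–1084, 1995.

## A Proofs

Appendix A.1 translates factorizations into potentials. Appendices A.2, A.3 and A.4 prove the three theorems, and Appendix A.5 proves the corollaries. The imaginary unit is written $\mathrm i$.

### A.1 Zeros and Potentials

Define

$$h(\theta,y)=\log|1-e^{\mathrm i\theta-y}|,\qquad P(\theta,y)=\sum_{m\in\mathbb Z}e^{\mathrm im\theta-|m|y}=\frac{1-e^{-2y}}{|1-e^{\mathrm i\theta-y}|^2},$$

with $h=0$ and $P=1$ at $y=\infty$. Both are harmonic functions of $e^{\mathrm i\theta-y}$ in the unit disc, so the maximum principle applies to them. The Poisson kernel $P$ is positive, has mean one in $\theta$, and is at most $1+2/y$.

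For an integer $M\ge1$, the *$M$-windows* are the arcs $J_i=[2\pi(i-1)/M,2\pi i/M)$, with centres $x_i$. We use the following facts for $y>0$.

- **(K1)** $\partial_yh=(P-1)/2$, and $\frac1{2\pi}\int_0^{2\pi}h(\theta-t,y)P(t,y')\,dt=h(\theta,y+y')$.
- **(K2)** $|\partial_\theta h|\le1/y$ and $|\partial_\theta^2h|\le P/(2y)$. Hence $\int_0^{2\pi}|\partial^2_\theta h|\,d\theta\le\pi/y$.
- **(K3)** $\sum_{p=0}^{m-1}h(\theta-2\pi p/m,y)=h(m\theta,my)$, and $\sum_{p=0}^{m-1}P(\theta-2\pi p/m,y)=mP(m\theta,my)\le m+2/y$.
- **(K4)** $P(\theta',y')\le CP(\theta,y)$ if $|\theta'-\theta|\le y$ and $y\le y'\le2y$.
- **(K5)** If a positive measure $\rho$ gives mass at most $R$ to each $M$-window, then $\int P(x-\alpha,y)\,d\rho(\alpha)\le CR(M+1/y)$.

The first three follow from the Fourier series. Fact (K4) is Harnack's inequality, and (K5) holds because $P$ is unimodal on the circle.

A *node* is a pair $(\alpha,\beta)$ with position $\alpha\in\mathbb R/2\pi\mathbb Z$ and height $\beta\in[0,\infty]$. A multiset $S$ of nodes has the potential

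$$U_S(x,y)=\sum_{(\alpha,\beta)\in S}h(x-\alpha,y+\beta),\qquad U_S^*=\max_xU_S(x,0).$$

An *atom* is either a node of positive height taken twice, or two nodes of height zero. To it we attach the element

$$|1-e^{\mathrm i(x-\alpha)-\beta}|^2\qquad\text{or}\qquad4\sin\tfrac{x-\alpha}2\sin\tfrac{x-\alpha'}2$$

of $T_1$, respectively. The modulus of this element is the exponential of the atom's potential at $y=0$. An atom *lies in* an arc if the positions of both its nodes do.

Every nonzero $f\in T_N$ is a real multiple of a product of $N$ such elements. Indeed, its non-real zeros form conjugate pairs $\alpha\pm\mathrm i\beta$, its real zeros are even in number, and each missing degree contributes an atom of infinite height. We call the resulting $2N$ nodes the nodes of $f$.

A *splitting* of a union $S$ of $nr$ atoms is a partition into classes $S_1,\dots,S_n$, each a union of $r$ atoms. Nodes of height zero may be paired anew. The *imbalance* of the splitting is

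$$\Delta=\max_{j,x}\Big|U_{S_j}(x,1/r)-\tfrac1nU_S(x,1/r)\Big|.$$

**Lemma A.1** (From splittings to circuits). *For every splitting and every $y>0$, we have $U^*_{S_j}\le\max_xU_{S_j}(x,y)+ry$. Consequently,*

$$\sum_jU_{S_j}^*\le\max_xU_S(x,1/r)+n(\Delta+1)\le U_S^*+n(\Delta+1).\tag{2}$$

*If $S$ consists of the nodes of $f$, then $f\in K\mathcal F_{n,r}$ for every $K\ge\|f\|\exp\big(\sum_jU^*_{S_j}-U_S^*\big)$.*

*Proof.* Each class has $2r$ nodes, and $\partial_yh\ge-1/2$ by (K1). This gives the first claim and, with $y=1/r$, the first inequality in (2). The second inequality is the maximum principle.

Multiplying the atoms in each class gives $f=c\prod_jg_j$ with $g_j\in T_r$. Here $\|g_j\|=e^{U^*_{S_j}}$ and $\|f\|=|c|e^{U_S^*}$. Normalize the factors and apply (1). □

**Lemma A.2** (Top coefficients). *Every $F\in\mathcal F_{n,r}$ satisfies $|\hat F(N)|\le2^{-n}$. If $F$ has no real zero, then $|\hat F(N)|\le4^{-n}$.*

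*Proof.* Averaging $g\in T_r^{(1)}$ over the translations by multiples of $2\pi/r$ gives $\hat g(0)+2\operatorname{Re}(\hat g(r)e^{\mathrm irx})$. Hence $4|\hat g(r)|\le\max g-\min g$. The right side is at most $2$, and at most $1$ if $g$ has no zero. Finally, $\hat F(N)=\prod_j\hat g_j(r)$. □

### A.2 Exact Imitation

Lemma A.3 balances arbitrary points of the disc. Proposition A.4 applies it to nodes, and Proposition A.5 supplies the hard target.

**Lemma A.3** (Extremal partitions). *Any $nm$ points of the closed unit disc can be divided into $n$ classes of size $m$ whose monic polynomials $p_1,\dots,p_n$ satisfy*

$$\Big|\frac{p_i(s)}{p_j(s)}\Big|\le1+\frac{2m^2}{|s|-1}\qquad\text{for all } i,j \text{ and } |s|>1.$$

*Proof.* There are finitely many partitions, so by continuity we may assume that the points are distinct. Choose a partition maximizing the product of $|a-a'|$ over all pairs within a common class. Write $p=p_i$ and $q=p_j$, where $i\ne j$.

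Exchanging a root $a$ of $p$ with a root $b$ of $q$ multiplies this product by

$$\frac{|p(b)|}{|a-b|\,|p'(a)|}\cdot\frac{|q(a)|}{|a-b|\,|q'(b)|}\le1.\tag{3}$$

The function $q(s)/p(s)=1+\sum_a\frac{q(a)}{p'(a)(s-a)}$ vanishes at $s=b$. Therefore $1\le\sum_a\frac{|q(a)|}{|p'(a)||a-b|}$. Multiplying by $|p(b)/q'(b)|$ and using (3) gives

$$\Big|\frac{p(b)}{q'(b)}\Big|\le\sum_a|a-b|\le2m.$$

The claim now follows from $p(s)/q(s)=1+\sum_b\frac{p(b)}{q'(b)(s-b)}$. □

**Proposition A.4** (Splitting arbitrary nodes). *Every union of $nr$ atoms has a splitting with $\Delta\le\log(729r^{11})$.*

*Proof.* Represent $(\alpha,\beta)$ by $a=e^{\mathrm i\alpha-\beta}$ and put $s=e^{\mathrm ix+1/r}$. Then $h(x-\alpha,1/r+\beta)=\log|s-a|-1/r$, and $|s|-1\ge1/r$.

Set aside fewer than $n$ atoms of each of the two kinds, so that the remaining number of each kind is divisible by $n$. The number set aside is $0$ or $n$. In the latter case, give one to each class.

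Apply Lemma A.3 to the remaining nodes of height zero, with an even class size $m\le2r$. Apply it again to the remaining doubled nodes, counting each pair once, with class size $m\le r$. For any two classes, the three contributions give

$$\exp\big(U_{S_i}(x,1/r)-U_{S_j}(x,1/r)\big)\le(1+2r)^2(1+8r^3)(1+2r^3)^2\le729r^{11}.$$

Since $U_S/n$ is the average of the class potentials, the bound on $\Delta$ follows. □

**Proposition A.5** (A target with no cheap factorization). *For $n\ge2$ and $r\ge1$, there is a nonzero $f\in T_N$ such that every factorization $f=\prod_{j=1}^ng_j$ with $g_j\in T_r$ satisfies*

$$\prod_j\|g_j\|\ge(2r)^{\lfloor n^2/4\rfloor/n}\|f\|.$$

*Proof.* Put $k=\lfloor n/2\rfloor$, $H=N-k$ and $b=1+2k/H$. Define

$$B=\frac{b+1}{b-1}=\frac Nk\ge2r,\qquad A=B^{k/H}>1,\qquad a=\frac{A-1}{A+1}\in(0,1).$$

Let

$$p(t)=(t+a)^H(b-t)^k,\qquad f(x)=p(\cos x).$$

The function $|p|$ decreases on $[-1,-a]$. It increases on $(-a,1]$, because there

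$$\frac{p'(t)}{p(t)}=\frac H{t+a}-\frac k{b-t}\ge\frac H2-\frac k{b-1}=0.$$

Moreover, $|p(1)/p(-1)|=A^HB^{-k}=1$. Hence $\|f\|=|f(0)|=|f(\pi)|$.

Each $g_j$ has degree exactly $r$, and its non-real zeros come in conjugate pairs. Thus $g_j$ is a multiple of $(b-\cos x)^{k_j}$ times $2(r-k_j)$ factors of the form $\sin\frac{x\pm x_0}2$. Here $\cos x_0=-a$ and $\sum_jk_j=k$.

For either sign, the ratio of the moduli of such a sine factor at $0$ and at $\pi$ is $|\tan(x_0/2)|=\sqrt A$. Since $A^N=(AB)^k$, we obtain

$$\Big|\frac{g_j(0)}{g_j(\pi)}\Big|=A^{r-k_j}B^{-k_j}=(AB)^{k/n-k_j}.\tag{4}$$

At least $n-k$ indices have $k_j=0$. Evaluating these factors at $0$ and all others at $\pi$ gives

$$\prod_j\|g_j\|\ge(AB)^{k(n-k)/n}|f(\pi)|.$$

Finally, $k(n-k)=\lfloor n^2/4\rfloor$ and $AB\ge2r$. □

**Theorem A.6** (Restatement of Theorem 3.1). *For $n\ge2$ and $r\ge1$, we have $(2r)^{\lfloor n^2/4\rfloor/n}\le\kappa_0(n,r)\le(2r)^{11n}$.*

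*Proof.* The lower bound is Proposition A.5. Lemma A.1 and Proposition A.4 give $\kappa_0(n,r)\le(729e\,r^{11})^n$, and $729e<2^{11}$. □

### A.3 Approximate Imitation

Lemma A.7 produces a dense layer of low nodes. Lemmas A.8 and A.9 balance arbitrary nodes on small scales. Proposition A.10 then uses the dense layer to remove the error on all larger scales.

#### A.3.1 Creating a Dense Layer of Zeros

**Lemma A.7** (Perturbation). *Let $f\in T_N^{(1)}$, $0<\varepsilon\le1/16$ and $L=\log(1/\varepsilon)$. Let $1\le M\le N$ be an integer, $w=2\pi/M$ and $0<\tau\le1/4$. There is a nonzero $\tilde f\in T_N$ with $\|\tilde f-f\|\le\varepsilon$ whose nodes can be paired so that each $M$-window contains at least*

$$(1-2\tau)N/M-C_1L/\tau$$

*atoms of height at most $w$. Here $C_1$ is an absolute constant.*

*Proof.* **Step 1: Make the function large above each window.** The Fejér kernel $\Phi(x)=\big(\frac{\sin(Mx/2)}{M\sin(x/2)}\big)^2$ is nonnegative, has degree $M-1$, and satisfies $\sum_i\Phi(x-x_i)=1$.

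Put $\zeta_i=x_i+\mathrm i/M$ and $N'=N-M+1$. Choose signs $s_i=\pm1$ with $s_i\operatorname{Re}f(\zeta_i)\ge0$, and set

$$\tilde f(x)=f(x)+\varepsilon\sum_is_i\,\Phi(x-x_i)\cos\big(N'(x-x_i)\big).$$

Then $\tilde f\in T_N$ and $\|\tilde f-f\|\le\varepsilon$. We have $\Phi(\mathrm i/M)\ge1$ and

$$\sum_{j\ne i}|\Phi(\zeta_i-x_j)|\le\frac{\sinh^2(1/2)}{M^2}\sum_{j=1}^{M-1}\frac1{\sin^2(\pi j/M)}\le\frac{\sinh^2(1/2)}3<0.1.$$

At $\zeta_i$, the $i$-th cosine equals $\cosh(N'/M)$, and this number bounds the moduli of the other cosines. Hence

$$|\tilde f(\zeta_i)|\ge0.9\,\varepsilon\cosh(N'/M)\ge\varepsilon e^{N/M}/7.$$

**Step 2: Count the zeros.** Let $u(\zeta)=\log(|\tilde f(\zeta)|/2)-N|\operatorname{Im}\zeta|$. This function is invariant under conjugation and subharmonic in the upper half-plane. It is nonpositive, by the maximum principle for the polynomial $e^{\mathrm iN\zeta}\tilde f(\zeta)$ in $e^{\mathrm i\zeta}$. Step 1 gives $u(\zeta_i)\ge-L-\log14\ge-2L$.

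For $0\le y\le1/(2M)$, the value $u(\zeta_i)$ is at most the Poisson integral of $u$ over the line $\operatorname{Im}\zeta=y$. The kernel of that integral is at least $1/(Cw)$ over $J_i$. Therefore

$$\int_{J_i}|u(x+\mathrm iy)|\,dx\le CwL\qquad\text{for }|y|\le1/(2M).$$

Choose a smooth function $0\le\chi\le1$ supported inside the rectangle $J_i\times(-\frac\tau{2M},\frac\tau{2M})$. We may take $\chi=1$ on a real segment of length $(1-2\tau)w$, and $|\nabla^2\chi|\le C/(\tau w)^2$. Green's formula gives

$$2\pi\sum_{\tilde f(\zeta)=0}\chi(\zeta)=2N\int\chi(x)\,dx+\iint u\,\nabla^2\chi\ge2N(1-2\tau)w-CL/\tau.$$

The rectangle thus contains at least $2(1-2\tau)N/M-CL/\tau$ zeros. All but at most one of them can be paired into atoms within the rectangle. □

#### A.3.2 Splitting with a Dense Layer

The next lemma is the multicolour Beck–Fiala theorem (Beck & Fiala, 1981; Doerr & Srivastav, 2003). We include its short proof.

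**Lemma A.8** (Multicolour rounding). *Finitely many real sequences $v_k$ with $\|v_k\|_1\le1$ can be divided into $n$ classes so that every class sum is within $2$ of $\frac1n\sum_kv_k$ in each coordinate.*

*Proof.* Start with weights $t_{kj}=1/n$, and call a weight *floating* if it lies in $(0,1)$. Call a pair $(i,j)$ *active* if the sum of $|v_k(i)|$ over those $k$ with $t_{kj}$ floating exceeds $2$.

Suppose that $m>0$ weights are floating. Then fewer than $m/2$ pairs are active. At most $m/2$ indices $k$ have a floating weight, since each such index has at least two. We can therefore move the floating weights while preserving $\sum_jt_{kj}=1$ for every $k$ and $\sum_kt_{kj}v_k(i)$ for every active pair.

Move until another weight reaches $0$ or $1$, and repeat. Once a pair is inactive, its sum changes by at most $2$ in total. □

**Lemma A.9** (Balance on small scales). *Let $1/r\le\ell\le\pi$ and $\Lambda=\log(2+r\ell)$. The atoms of any finite union $S$ of atoms can be divided into classes $S_1,\dots,S_n$, not necessarily of equal size, such that*

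$$D_j(x,y):=\sum_{S_j}P(x-\alpha,y+\beta)-\frac1n\sum_SP(x-\alpha,y+\beta)$$

*satisfies $|D_j(x,y)|\le C_2\Lambda/y$ for all $j$, all $x$ and $1/r\le y\le2\ell$. Here $C_2$ is an absolute constant.*

*Proof.* There are $O(\Lambda)$ heights $y_s=2^s/r\le2\ell$ with integer $s\ge0$. For each, take a grid of $\lceil4\pi/y_s\rceil$ equispaced points $x_0$.

For an atom, let $H(x,y)$ be the sum of its two Poisson kernels. Attach to the atom the sequence with entries

$$y_s\,(y_s/2)^l\,\partial_x^lH(x_0,y_s)/l!,$$

indexed by $s$, $x_0$ and $l\ge0$.

The function $H$ is positive and harmonic in the disc of radius $y_s$ about $(x_0,y_s)$. Carathéodory's inequality gives $|\partial_x^lH|/l!\le2H/y_s^l$ at the centre. Summing over $l$, then over $x_0$ using (K3), and then over $s$ shows that the sequence has $1$-norm $O(\Lambda)$.

Apply Lemma A.8. It yields

$$|\partial_x^lD_j(x_0,y_s)|/l!\le(C\Lambda/y_s)(2/y_s)^l.$$

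Every $x$ is within $y_s/4$ of a grid point, so the Taylor series gives $|D_j(x,y_s)|\le2C\Lambda/y_s$. The maximum principle extends this bound to $y\in[y_s,2y_s]$. □

**Proposition A.10** (Imbalance independent of depth). *Let $\lambda\ge2$, and let $S$ be a union of $nr$ atoms. Suppose that $r\le\lambda$, or that every half-open arc of length $\lambda/r$ contains at least $n$ atoms of height at most $\lambda/r$. Then $S$ has a splitting with $\Delta\le C\log^2\lambda$.*

*Proof.* Let $C_3$ be a large absolute constant. If $r\le C_3\lambda^2$, Proposition A.4 suffices. Otherwise choose an integer $M\ge2$ such that $\ell=2\pi/M$ satisfies $C_3\lambda^2\le r\ell\le2C_3\lambda^2$. Put

$$\Lambda=\log(2+r\ell),\qquad B=C_2\Lambda+14,\qquad R=\lceil2B\rceil.$$

Since $R=O(\log(C_3\lambda))$, we may fix $C_3$ so that $R^2\le C_3\lambda$ for all $\lambda\ge2$. Then $R$ disjoint arcs of length $\lambda/r$ fit within distance $\ell/R$ of each window centre $x_i$. We can therefore reserve, for each $i$, exactly $nR$ atoms whose nodes satisfy $|\alpha-x_i|\le\ell/R$ and $\beta\le\ell$.

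**Step 1: Divide the unreserved atoms.** Apply Lemma A.9 to the $n(r-MR)$ unreserved atoms. Let $W_j$ be the potential of class $j$ minus the average of the class potentials. Let $\mu_j$ be the signed measure $D_j(t,\ell)\,dt/2\pi$ on $[0,2\pi]$.

These measures sum to zero, and $|\mu_j|$ gives mass at most $C_2\Lambda$ to any interval of length $\ell$. The total mass of $\mu_j$ is the number of nodes in class $j$ minus $2(r-MR)$, which is an even integer.

By (K1), $2\partial_yW_j$ equals $D_j$ minus its mean. Hence $|\partial_yW_j|\le C_2\Lambda/y$ for $1/r\le y\le2\ell$, and

$$W_j(x,1/r)=W_j(x,2\ell)+O(\Lambda^2)=\int h(x-t,\ell)\,d\mu_j(t)+O(\Lambda^2).\tag{5}$$

**Step 2: Distribute the reserve by feedback.** Class $j$ will receive $R+c_{ij}$ of the atoms reserved at $x_i$. The integers $c_{ij}$ must satisfy $\sum_jc_{ij}=0$ and $|c_{ij}|\le R$.

Let $\rho_j$ be the counting measure of the positions of the reserved nodes given to class $j$, minus the average of these measures over the classes. Define

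$$A_j(t)=(\mu_j+\rho_j)([0,t]),\qquad\tilde A_j(t)=\mu_j([0,t])+2\sum_{i:\,x_i\le t}c_{ij}.$$

If $|c_{ij}|\le R$, then $|\rho_j|(J_i)\le6R$. On $J_i$, the difference $A_j-\tilde A_j$ is then bounded by $6R$ and vanishes when $|t-x_i|>\ell/R$. Thus

$$\int_{J_i}|A_j-\tilde A_j|\le12\ell.\tag{6}$$

We choose the $c_{ij}$ in the order $i=1,\dots,M$. The numbers

$$Y_{ij}=\int_0^{(i-1)\ell}A_j+\int_{(i-1)\ell}^{x_i}\tilde A_j$$

depend only on earlier choices and sum to zero over $j$.

For $i<M$, the real values of $c_{ij}$ that solve $\tilde A_j(x_i)=-Y_{ij}/\ell$ also sum to zero. Round each up or down so that the sum remains zero. This ensures

$$|\tilde A_j(x_i)+Y_{ij}/\ell|\le2.\tag{7}$$

We claim that $|Y_{ij}|\le B\ell$ and that the left limit satisfies $|\tilde A_j(x_i-)|\le2B$. Both hold for $i=1$. If they hold for some $i<M$, then (7) gives $|\tilde A_j(x_i)|\le B+2$. Consequently $2|c_{ij}|\le3B+2\le2R$, so the choice is admissible, and

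$$|\tilde A_j(x_{i+1}-)|\le B+2+C_2\Lambda\le2B.$$

Moreover,

$$Y_{i+1,j}=Y_{ij}+\int_{x_i}^{x_{i+1}}\tilde A_j+\int_{J_i}(A_j-\tilde A_j).$$

By (6) and (7), this has modulus at most $(2+C_2\Lambda+12)\ell=B\ell$. The claim follows by induction.

For $i=M$, choose $c_{Mj}$ so that $\tilde A_j(2\pi)=0$. These numbers are integers, by the parity noted in Step 1. They sum to zero and satisfy $2|c_{Mj}|\le2B+C_2\Lambda\le2R$. Now $A_j(2\pi)=0$, which means that each class has exactly $r$ atoms.

**Step 3: Bound the imbalance.** The claim and (6) show that $\int_0^tA_j=O(\Lambda\ell)$ for all $t\in[0,2\pi]$. Integrating by parts twice, and using $A_j(2\pi)=0$ and (K2), we obtain

$$\int h(x-t,\ell)\,d(\mu_j+\rho_j)(t)=O(\Lambda).\tag{8}$$

A reserved node actually contributes $h(x-\alpha,\beta+1/r)$ rather than $h(x-\alpha,\ell)$. Both heights lie in $[1/r,2\ell]$. By (K1) and (K5), the total effect of this replacement on (8) is at most

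$$CR\int_{1/r}^{2\ell}(M+1/y)\,dy=O(\Lambda^2).$$

Together with (5), this gives $\Delta=O(\Lambda^2)=O(\log^2\lambda)$. □

#### A.3.3 The Sharp Base

**Theorem A.11** (Restatement of Theorem 3.2). *For $n\ge2$, $r\ge1$, $0<\varepsilon\le1/16$ and $L=\log(1/\varepsilon)$,*

$$4^{n-2}\le\kappa_\varepsilon(n,r)\le\min\Big\{e^{Cn\log^2(2+L/n)},\ 4^ne^{Cn^{4/5}L^{1/5}}\Big\}.$$

*Proof.* **Lower bound.** Take $f=\frac12+\frac14\cos Nx$. If $\|f-KF\|\le1/16$, then $F$ is positive and $K|\hat F(N)|\ge\frac18-\frac1{16}$. Lemma A.2 gives $K\ge4^{n-2}$.

**First upper bound.** Put $\lambda_0=2+8C_1L/n$ and $\lambda=8\pi\lambda_0$. If $r\le\lambda$, Proposition A.10 applies to the nodes of any nonzero target.

Otherwise use Lemma A.7 with $\tau=1/4$ and $M=\lfloor r/\lambda_0\rfloor$. Each window then contains at least $n\lambda_0/2-4C_1L=n$ atoms of height at most $w$. Since $2w\le\lambda/r$, every arc of length $\lambda/r$ contains a window. So Proposition A.10 applies to the nodes of $\tilde f$.

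In both cases the function being factored has norm at most $2$. Lemma A.1 gives $\kappa_\varepsilon\le2\exp\big(n+Cn\log^2\lambda\big)$, as required.

**Second upper bound.** Let $G=\lfloor(n/L)^{1/5}\rfloor$ and $C_4=C_1+4$. If $G<2C_4+13$, then $L/n$ is bounded below by an absolute constant, and the first upper bound implies the second. Assume therefore that $G\ge2C_4+13$.

Apply Lemma A.7 with $M=rG^3$ and $\tau=1/G$, and let $S$ be the nodes of $\tilde f$. Because $LG\le n/G^4$, every window contains at least

$$\frac n{G^3}\Big(1-\frac{C_4-2}G\Big)\tag{9}$$

atoms of height at most $w=2\pi/(rG^3)$. Call these atoms *low*. Window indices are taken modulo $M$.

**Step 1: Form the regular classes.** Let $q=\lfloor(1-C_4/G)n/G^4\rfloor$. For every label $(v,b)$ with $1\le v\le G^3$ and $0\le b<G$, we form $q$ classes.

Such a class has the nominal positions $t_p=x_v+2\pi p/r$ for $p=0,\dots,r-1$. These are the centres of the windows $v+pG^3$. The class takes one low atom for each $p$, in order. Let $d_p$ be the sum of the signed displacements $\alpha-t_p$ of the two nodes of that atom.

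- If $p\not\equiv b\pmod G$, the atom comes from window $v+pG^3$. Then $|d_p|\le w$.
- If $p\equiv b\pmod G$, it comes from window $v+pG^3\pm G$. The sign is opposite to that of $d_0+\dots+d_{p-1}$, and arbitrary if this sum is zero. Then $(2G-1)w\le|d_p|\le(2G+1)w$.

A step of the second kind takes a partial sum of modulus at most $3Gw$ to one of modulus at most $(2G+1)w$. At most $G-1$ steps of the first kind occur in a row. Hence

$$|d_0+\dots+d_p|\le3Gw\qquad\text{for all }p.\tag{10}$$

Each window is asked for $q(G-1)$ atoms in steps of the first kind and at most $2q$ in steps of the second kind. The total demand is at most

$$q(G+1)\le\frac n{G^3}\Big(1-\frac{C_4-1}G\Big).$$

By (9), all requests can be met, and at least $n/G^4$ low atoms remain in every window.

**Step 2: Estimate the regular classes.** Let $S_j$ be a regular class and put $y_1=1/(Gr)$. Its nodes satisfy $|\alpha-t_p|\le2Gw\le y_1$ and $\beta\le w\le y_1$. By Taylor's formula, (K1), (K2) and (K4),

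$$h(x-\alpha,y_1+\beta)=h(x-t_p,y_1)-(\alpha-t_p)\,\partial_\theta h(x-t_p,y_1)+E,$$

where

$$|E|\le C\big((Gw)^2/y_1+w\big)\big(P(x-t_p,y_1)+1\big).$$

By (K3), these errors sum to $O(G^{-2})$ over the class. By summation by parts, (10) and (K2), the linear terms sum to $O(Gw/y_1)=O(1/G)$. Applying (K3) to the main terms gives

$$U_{S_j}(x,y)=2h\big(r(x-x_v),ry\big)+O(1/G)\tag{11}$$

at $y=y_1$. The maximum principle extends (11) to all $y\ge y_1$. Since $h\le\log2$ and $ry_1=1/G$, Lemma A.1 yields

$$U_{S_j}^*\le\log4+O(1/G).\tag{12}$$

The $G^3$ phases $rx_v$ are equispaced, so (K3) gives $\sum_vh(r(x-x_v),1)=O(e^{-G^3})$. By (11), the combined potential of all regular classes at $y=1/r$ is therefore $O(n/G)$ in absolute value.

**Step 3: Split the remaining nodes.** Let $n'=n-qG^4$. Since $G^5\le n$, we have $1\le n'\le(C_4+1)n/G$. The remaining nodes $S'$ form $n'r$ atoms. By Step 2 and the maximum principle,

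$$\max_xU_{S'}(x,1/r)\le U_S^*+O(n/G).$$

Let $\lambda$ now be a sufficiently large absolute constant. If $r>\lambda$, every arc of length $\lambda/r$ contains at least $\lambda G^3/(2\pi)-2$ windows, and hence at least $n'$ low atoms of $S'$. Proposition A.10 therefore splits $S'$ into $n'$ classes with imbalance $O(1)$.

Combining the first inequality of (2) for $S'$ with (12), we obtain

$$\sum_{j=1}^nU_{S_j}^*\le U_S^*+n\log4+O(n/G).$$

Finally, $\|\tilde f\|\le2$ and $n/G\le2n^{4/5}L^{1/5}$, so Lemma A.1 completes the proof. □

### A.4 Randomized Imitation

**Theorem A.12** (Restatement of Theorem 3.3). *For $n\ge2$ and $r\ge1$, we have $2^{n-1}\le\kappa_{\rm mix}(n,r)\le3\cdot2^n$.*

*Proof.* The bound $|\hat F(N)|\le2^{-n}$ of Lemma A.2 extends to the convex hull. The target $\cos Nx$ therefore requires $K\ge2^{n-1}$.

For the upper bound, let $f\in T_N^{(1)}$. Let $f_j$ be the Fejér mean of $e^{-\mathrm ijrx}f$ with multiplier $(1-|m|/r)_+$. Then $|f_j|\le1$, and $f_j$ has degree less than $r$. The translates of the multiplier by multiples of $r$ sum to one, so

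$$f=f_0+2\sum_{j=1}^n\operatorname{Re}\big(e^{\mathrm ijrx}f_j\big).$$

Each of $\cos(jrx)$ and $\sin(jrx)$ is $2^{j-1}$ times a product of $j$ translates of $\cos(rx)$. Hence, for $1\le j\le n-1$, the function

$$\operatorname{Re}(e^{\mathrm ijrx}f_j)=\cos(jrx)\operatorname{Re}f_j-\sin(jrx)\operatorname{Im}f_j$$

is a sum of two elements of $2^{j-1}\mathcal F_{n,r}$.

The spectrum of $f_n$ lies in $(-r,0]$, so $e^{\mathrm irx}f_n$ has degree at most $r$. The last term can thus be treated with the carrier $e^{\mathrm i(n-1)rx}$. The total weight is

$$1+\sum_{j=1}^{n-1}2^{j+1}+2^n<3\cdot2^n.\qquad\square$$

### A.5 Proofs of the Corollaries

*Proof of Corollary 4.1.* For the first statement, apply Theorem 3.2 with $\varepsilon=\gamma/2$. The resulting $F$ has margin at least $\gamma/(2K)$.

For the second statement, suppose that $F$ alternates on $2N$ points with margin greater than $2|\hat F(N)|$. Then $F-2\operatorname{Re}(\hat F(N)e^{\mathrm iNx})$ is a nonzero element of $T_{N-1}$ with at least $2N$ zeros per period, which is impossible. Lemma A.2 now gives the bound $2^{1-n}$. □

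*Proof of Corollary 4.2.* Write $R=|Q|^2$ on $\mathbb R$, where $Q$ is a complex polynomial of degree $nr$. Each root of $Q$ has the form $\zeta=(a+1/a)/2$ with $a=e^{\mathrm i\alpha-\beta}$ and $\beta\ge0$. Then

$$|\cos x-\zeta|=\frac{|1-ae^{-\mathrm ix}|\,|1-ae^{\mathrm ix}|}{2|a|},$$

so the root contributes the two nodes $(\pm\alpha,\beta)$.

Divide the $nr$ points $a$ by Lemma A.3, with $m=r$. Each class has $2r$ nodes, and the imbalance is at most $2\log(1+2r^3)$. The proof of (2) uses only the number of nodes in each class, so it applies here. It bounds the factorization constant by $(9e\,r^6)^n\le(2r)^{6n}$.

For the lower bound, take $R=p^2/\|p\|_{[-1,1]}^2$, with $p$ from Proposition A.5. In the notation of that proof, every $\mathcal R_j$ is a multiple of $(t+a)^{r-k_j}(b-t)^{k_j}$, where $\sum_jk_j=k$. Hence $|\mathcal R_j(1)/\mathcal R_j(-1)|$ equals the right side of (4), and the same argument gives the bound $(2r)^{\lfloor n^2/4\rfloor/n}$. Since $2r=d/n$, both claims follow. □
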